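# On the efficient learnability of erasing pattern languages with spare letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An erasing pattern language consists of the words that arise from a string of constants and variables when the variables are consistently replaced by arbitrary words. Call a letter *spare* if it may occur in the replacements but not in the patterns.

We show that three spare letters make all erasing pattern languages learnable in polynomial time, whatever the number, frequency and arrangement of the variables. This holds for membership and superset queries in Angluin's original model, for extra superset queries, where the optimal number $\Theta(n\log n)$ is attained, and for positive data. In particular, it holds for all constant-free patterns over three or more letters.

The condition is exact. With two spare letters the class is not learnable from superset queries or positive data, but it becomes learnable in polynomial time once a bound on the pattern length is supplied. With one spare letter even such a bound does not permit efficient learning.

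## 1 Introduction

Patterns are strings over constants and variables (Angluin [2]). Replacing each variable by a word, the same at all its occurrences and possibly empty, yields the words of the pattern's erasing language (Shinohara [19]).

For non-erasing pattern languages, efficient learning has long been understood. Angluin [3] identifies them with polynomially many restricted superset queries, and Lange and Wiehagen [11] infer them from positive data in polynomial time. The erasing case is much less tractable. Mitchell [13] established learnability from positive data over infinite alphabets. Reidenbach [17, 18] refuted it over two, three and four letters. He also proved that the constant-free patterns are learnable over three or more letters, though not over two. These positive results do not come with efficient algorithms.

To our knowledge, polynomial bounds have been available only for erasing patterns of very restricted shape: regular patterns (Shinohara [19], Nessel and Lange [15]), and non-cross patterns and patterns with at most two variables (Lange and Zilles [12]). Lange and Zilles left the question open already for constant-free patterns with three variables. They also showed that learning with *extra* superset queries, which may concern languages outside the target class, coincides with conservative learning from positive data, and they proposed to approach the erasing pattern languages by this route.

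The present paper follows that route and obtains polynomial-time learners without any restriction on the variables. We use three kinds of queries about the target $L$.

*Membership queries* ask whether a given word belongs to $L$.

*Restricted superset queries* ask whether $L$ is contained in a given language of the target class. No counterexample is returned.

*Extra restricted superset queries*, or *extra queries* for short, ask the same for a language that need not belong to the target class.

Fix a finite alphabet $\Sigma$ with at least three letters. For $\Gamma\subseteq\Sigma$, let $\mathcal E(\Gamma)$ be the class of erasing languages over $\Sigma$ generated by patterns with constants in $\Gamma$. The letters in $\Sigma\setminus\Gamma$ are *spare*, and their number alone decides how hard $\mathcal E(\Gamma)$ is to learn. The table gives our results for extra queries. Here $n$ is the length of a shortest pattern for the target.

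| Spare letters | No prior information | A bound $N\ge n$ is given |
|---|---|---|
| at least 3 | polynomial time, $\Theta(n\log n)$ queries | polynomial time, $\Theta(N\log N)$ queries |
| exactly 2 | not learnable | polynomial time, $\Theta(N\log N)$ queries |
| at most 1 | not learnable | $2^{\Omega(N^{1/3})}$ queries are necessary |

The polynomial-time entries also hold, with more queries, in the original model with membership and restricted superset queries. For positive data the same three cases arise, with the size of characteristic samples in place of the number of queries.

Taking $\Gamma=\emptyset$ answers the question of [12] on constant-free $k$-variable patterns, with a bound that does not depend on $k$. The negative entries include the case $\Gamma=\Sigma$, which Reidenbach [18] treated for three and four letters. Their purpose here is to show that the hypotheses of our algorithms cannot be weakened.

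Two algorithms are presented. One specializes a pattern that is too general. The other builds the target from below by repeatedly inserting as little new material as possible. Neither has to solve the NP-complete membership problem for patterns. The coding lemmas in Section 2.2 are essentially known, and the sources of other borrowed ideas are named where they are used.

## 2 Preliminaries

### 2.1 Patterns and learners

Let $\mathcal X=\{x_1,x_2,\dots\}$ be the set of variables. A *pattern* is a string over $\Sigma\cup\mathcal X$; for convenience the empty string $\varepsilon$ is admitted. A *$\Gamma$-pattern* has all its constants in $\Gamma$. The set of variables of $p$ is $\mathrm{var}(p)$.

A *morphism* is an endomorphism of $(\Sigma\cup\mathcal X)^*$ that fixes all letters. It is a *substitution* if it maps variables into $\Sigma^*$. We write $q\to p$, and call $p$ an *image* of $q$, if $p=\varphi(q)$ for some morphism $\varphi$. The language $L(p)$ is the set of images of $p$ in $\Sigma^*$.

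A *restriction* of $p$ is obtained by deleting all occurrences of some variables. Deleting all variables gives the *skeleton* $\mathrm{sk}(p)$, which is the unique shortest word in $L(p)$. If $\varphi(q)=p$ and the two skeletons agree, then $\varphi$ maps $\mathrm{var}(q)$ into $\mathcal X^*$. We use this fact without further mention. The *size* of a pattern language is the least length of a pattern generating it.

A query learner is deterministic. It asks finitely many queries and then outputs one pattern, which must generate the target. Its running time includes writing down the queries. Our extra queries are given by descriptions for which membership is uniformly decidable in polynomial time. Our lower bounds hold for arbitrary query languages and even for non-computable learners. A membership query for $w$ amounts to the extra query $\Sigma^*\setminus\{w\}$. Constants in asymptotic bounds may depend on $\Sigma$.

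### 2.2 Coding patterns by words

A pattern $q$ is *rigid* if every morphism $\theta$ with $\theta(q)=q$ is the identity on $\mathrm{var}(q)$.

**Lemma 1.** *Every pattern $q$ has a rigid restriction $r$ with $r\to q$. In particular, a shortest pattern for a language is rigid.*

*Proof.* Let $\theta(q)=q$. If $\theta$ erases no variable of $q$, a comparison of lengths shows that it is the identity on $\mathrm{var}(q)$. If it erases $x$, then $q$ is an image of $q$ with $x$ deleted. Iterate. □

Suppose that $a,b$ are spare. A *segment* is a word $\langle m\rangle=ab^ma$ with $m\ge1$. For $N\geq 1$, define the substitution $\kappa_N$ by
$$\kappa_N(x_i)=\langle (i-1)N+1\rangle\,\langle (i-1)N+2\rangle\cdots\langle iN\rangle .$$
For a $\Gamma$-pattern $v$, the *code* $\kappa_N(v)$ determines $v$. Each of its factors $ab^ma$ with $m\geq1$ is one of the segments from which it was built.

The next lemma goes back to Filè [5] and Jiang *et al.* [10]; for patterns with constants, see Ohlebusch and Ukkonen [16].

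**Lemma 2.** *Let $r,v$ be $\Gamma$-patterns and $|r|\le N$. Then $\kappa_N(v)\in L(r)$ iff $r\to v$. Consequently, $L(v)\subseteq L(r)$ iff $r\to v$.*

*Proof.* Sufficiency is clear. Let $\tau(r)=\kappa_N(v)$. The symbols of $r$ divide this word into factors by fewer than $N$ cuts. Call a segment *intact* if none of its occurrences has a cut in its interior. A cut spoils at most one segment, so for each $x\in\mathrm{var}(v)$ we can choose an intact segment of $\kappa_N(x)$.

Now *decode* each $\tau(y)$: replace every occurrence of a chosen segment by its variable, and delete all remaining letters $a,b$. Call the result $\theta(y)$. Since $r$ contains neither $a$ nor $b$, we obtain $\theta(r)=v$. □

For a $\Gamma$-pattern $q$ put $w_q=\kappa_{2|q|}(q)$. Each occurrence of a variable $x$ in $q$ contributes $2|q|$ segments to $w_q$. The boundary after the first $|q|$ of them is a *midpoint of $x$*. If $c$ is a third spare letter, let $w_{q,x}$ be $w_q$ with $c$ inserted at every midpoint of $x$. Our algorithms number the variables of $q$ consecutively, so these words have length polynomial in $|q|$.

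The following two lemmas adapt Reidenbach's construction of telltales for constant-free patterns [18].

**Lemma 3.** *Let $r$ be a rigid restriction of $q$, let $\tau(r)=w_q$, and let $x\in\mathrm{var}(r)$. There is a number $m_x$ with $0<m_x<|\tau(x)|$ such that, for every $j$, the $j$-th midpoint of $x$ lies just after the $m_x$-th letter of the factor produced by the $j$-th occurrence of $x$ in $r$.*

*Proof.* There are fewer than $|q|$ cuts. For each $y\in\mathrm{var}(r)$ choose intact segments $s_y$ and $s'_y$ from the first and the second half of its code. Decoding with the segments $s_y$ gives a morphism that maps $r$ to $r$, and hence is the identity on $\mathrm{var}(r)$. Thus $s_x$ occurs exactly once in $\tau(x)$ and in no other $\tau(y)$. The same holds for $s'_x$.

The factor produced by the $j$-th occurrence of $x$ therefore contains the $j$-th occurrences of $s_x$ and $s_x'$, and so the midpoint between them. Neither the position of $s_x$ in $\tau(x)$ nor its distance from the midpoint depends on $j$. □

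**Lemma 4.** *Let $a,b,c$ be spare, and let $p,q$ be $\Gamma$-patterns with the same skeleton. If $q\to p$ and $w_{q,x}\in L(p)$ for all $x\in\mathrm{var}(q)$, then $L(p)=L(q)$.*

*Proof.* Take $r$ as in Lemma 1 and $\varphi$ with $\varphi(r)=p$. Let $x\in\mathrm{var}(r)$ and $\tau(p)=w_{q,x}$. Deleting $c$ from the values of $\tau\varphi$ gives a substitution mapping $r$ to $w_q$. By Lemma 3, $c$ occurs exactly once in $\tau\varphi(x)$ and in no other $\tau\varphi(y)$. Hence some variable $y_x$ occurs exactly once in $\varphi(x)$ and in no other $\varphi(y)$. Mapping each $y_x$ to $x$ and erasing all other variables shows $p\to r\to q$. □

## 3 Efficiency of query learners

Throughout this section $a,b$ are spare, $L\in\mathcal E(\Gamma)$ is the target, $p$ is a shortest pattern for $L$, and $n=|p|$.

### 3.1 The original query model

By Lemma 2, the restricted superset query $L(q)$ tests whether $q\to p$. The learner will specialize $q$ step by step, as Angluin's learner [3] does in the non-erasing case. The difficulty is to find a small set of proper specializations of $q$ that covers all relevant ones. Such sets, called frontiers, are used for conjunctive queries by ten Cate and Dalmau [4].

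Fix $q$ and $N$. A *slot* is a pair $(y,i)$ with $y\in\mathrm{var}(q)$ and $1\le i\le N$. For $x\in\mathrm{var}(q)$, let $\mathcal F_x$ consist of all sets of two or three slots and of all singletons $\{(y,i)\}$ with $y\ne x$. Take a new variable $z_F$ for each $F\in\mathcal F_x$ and put
$$\chi_x(y)=\prod_{i=1}^N\ \prod_{F\in\mathcal F_x,\ (y,i)\in F}z_F,\qquad q_x=\chi_x(q).$$
The inner products are taken in any fixed order. The length of $q_x$ is polynomial in $|q|$ and $N$.

**Lemma 5.** *Let $q$ be rigid.*

*(i) $q_x\not\to q$ for every $x\in\mathrm{var}(q)$.*

*(ii) If $q\to p$, $p\not\to q$, $\mathrm{sk}(q)=\mathrm{sk}(p)$ and $n\le N$, then $q_x\to p$ for some $x$.*

*Proof.* (i) If $\psi(q_x)=q$, then $\psi\chi_x$ is the identity on $\mathrm{var}(q)$. So some variable of $\chi_x(x)$ is mapped to $x$, and it occurs only once in all the strings $\chi_x(y)$ together. But every $z_F$ in $\chi_x(x)$ occurs $|F|\ge2$ times in these strings.

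(ii) Let $\varphi(q)=p$. Call a variable *private to $x$* if it occurs once in $\varphi(x)$ and in no other $\varphi(y)$. If every $x$ had a private variable, then $p\to q$. So choose an $x$ that has none.

For $i\le|\varphi(y)|$, label the slot $(y,i)$ with the $i$-th symbol of $\varphi(y)$. The slots with a given label either number at least two or form a singleton in $\mathcal F_x$. In both cases they can be partitioned into members of $\mathcal F_x$. Map the variable $z_F$ of each part to the label of that part, and erase all other variables. This maps $\chi_x(y)$ to $\varphi(y)$ for every $y$. □

**Theorem 1.** *(i) With at least two spare letters and a given bound $N\ge n$, the class $\mathcal E(\Gamma)$ is learnable with restricted superset queries in time polynomial in $N$.*

*(ii) With at least three spare letters, $\mathcal E(\Gamma)$ is learnable with membership and restricted superset queries in time polynomial in $n$, without any prior information.*

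*Proof.* For $u=u_1\cdots u_l\in\Gamma^*$ let $[u]=x_1u_1x_2\cdots u_lx_{l+1}$. Then $[u]\to p$ iff $u$ is a subsequence of $\mathrm{sk}(p)$. Starting from $\varepsilon$ and inserting letters as long as possible, the learner finds $\mathrm{sk}(p)$.

To *prune* a pattern $q$ with $q\to p$, consider its variables in turn, and delete a variable whenever $p$ remains an image. A deletion that fails once cannot succeed later. Hence no morphism from the pruned $q$ to $p$ erases a variable. It follows that $|q|\le n$ and, by Lemma 1, that $q$ is rigid.

(i) The learner proceeds as follows.

1. Let $q$ be the result of pruning $[\mathrm{sk}(p)]$.
2. While $q_x\to p$ for some $x\in\mathrm{var}(q)$, replace $q$ by the result of pruning $q_x$.
3. Output $q$.

The output is correct by Lemma 5(ii). Suppose that step 2 replaces $q$ by $q'=\chi(q)$. Since $q'\to p$ and $q$ is pruned, $\chi$ erases no variable. By Lemma 5(i), it is not a renaming. So either $|q'|>|q|$, or the lengths agree and $q'$ has fewer variables. There are thus at most $(n+1)^2$ replacements, each taking polynomial time.

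(ii) Begin with $N=1$. Before step 3, ask whether all words $w_{q,x}$ belong to $L$. If they do, the output is correct by Lemma 4. Otherwise double $N$ and return to step 2. The bound on the number of replacements is unaffected, and the test succeeds once $N\ge n$. □

### 3.2 Extra queries

The second learner needs far fewer queries. Moreover, its query languages are easy to decide, which is what Section 5 requires.

Call $v$ an *extension* of $q$ if $q$ is a restriction of $v$. The variables of $q$ are *old*, and the other variables of $v$ are *new*. The extension is *trivial* if $v$ arises from $q$ by a morphism $x\mapsto l_x\,x\,r_x$, where $l_x,r_x$ are strings of new variables. Otherwise it is *essential*. For example, $x_1x_2x_1x_2$ is a trivial extension of $x_1x_1$, whereas $x_1x_2x_2x_1$ is essential.

Triviality is decidable in polynomial time. For $q=\varepsilon$ it means $v=\varepsilon$. Otherwise write $q=t_1\cdots t_m$ and $v=g_0t_1g_1\cdots t_mg_m$, where the $g_i$ consist of new variables. One has to solve
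$$l_{t_1}=g_0,\qquad r_{t_i}l_{t_{i+1}}=g_i\quad(1\le i<m),\qquad r_{t_m}=g_m,$$
with $l_t=r_t=\varepsilon$ for constants $t$. In each equation with two unknowns, either determines the other. So it suffices to try all factors of $v$ for one unknown in each connected component of the system.

For a given $N$, to *probe* a set $B$ of $\Gamma$-patterns is to ask the extra query $\Sigma^*\setminus\kappa_N(B)$. The probe *hits* if the answer is 'no'. It hits whenever $B$ contains an image of $p$. By Lemma 2, the converse holds if $N\ge n$.

As in [12], the learner first determines the skeleton with $O(n)$ queries. The queries $\Sigma^*\setminus\Sigma^l$ for $l=0,1,\dots$ give its length $l$. Queries $\Sigma^*\setminus u\Sigma^{l-|u|}$ then give its letters from left to right.

The procedure $\mathrm{Grow}(N)$, for $N\ge|\mathrm{sk}(p)|$, starts with $q=\mathrm{sk}(p)$ and repeats the following round. Let $x_1,\dots,x_h$ be the variables of $q$. Let $B(d,j)$ be the set of essential extensions of $q$ of length $|q|+d$ whose new variables are exactly $x_{h+1},\dots,x_{h+j}$.

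1. For $d=1,\dots,N-|q|$, probe $\bigcup_jB(d,j)$ until a probe hits. If none does, return $q$.
2. For $j=d,d-1,\dots$, probe $B(d,j)$ until a probe hits.
3. Describe each member of $B(d,j)$ by a binary string of fixed length $O(d\log(N+1))$, listing the positions and indices of its new symbols. By probing the sets given by prefixes of these descriptions, find bit by bit some $v\in B(d,j)$ with $\kappa_N(v)\in L$. Replace $q$ by $v$.

Thus the learner takes a shortest essential extension and, among those, one with the most variables. A round that adds $d$ symbols costs $O(d\log(N+1))$ queries, and the last round costs at most $N$. Whatever $L$ is, $\mathrm{Grow}(N)$ therefore asks $O(N\log(N+1))$ queries, runs in time polynomial in $N$, and returns a pattern of length at most $N$.

**Theorem 2.** *If at least two letters are spare and $N\ge n$, then $\mathrm{Grow}(N)$ returns a shortest pattern for $L$.*

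*Proof.* We establish the following invariant.

> $p\to q$, and every morphism mapping $p$ to $q$ erases some variables and renames the others injectively.

It holds for the skeleton. Assume it for $q$, and let $v$ be the extension chosen next. By Lemma 2, $p\to v$. Consider any $\varphi$ with $\varphi(p)=v$, and call the strings $\varphi(y)$, $y\in\mathrm{var}(p)$, its *values*. Apply the invariant to $\varphi$ followed by the deletion of the new variables. It shows that each old variable occurs exactly once in all values together, and that no value contains two old variables.

Suppose a new variable $z$ has two occurrences in the values. Replace one of them by a fresh variable $z'$. This gives an image $v'$ of $p$ that extends $q$, has the length of $v$, and has one more variable. It is essential, since otherwise identifying $z'$ with $z$ would show that $v$ is trivial. This contradicts the choice of $j$. So every variable of $v$ occurs exactly once in all values together.

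Suppose a value has length at least two. Then it contains a new variable $z$ next to another variable $t$. Deleting $z$ from $v$ gives an image $v''$ of $p$ that extends $q$. By the previous paragraph, $v$ arises from $v''$ by $t\mapsto tz$ or by $t\mapsto zt$. If $v''$ were trivial, then $v$ would be trivial as well. So $v''$ is essential, which after renumbering its new variables contradicts the choice of $d$. This proves the invariant for $v$.

When the procedure stops, the invariant shows that a renaming of $p$ is an extension of $q$. It has length at most $N$ and no probe has hit, so it is trivial. Hence $q\to p\to q$ and $|q|\le n$. □

If $N<n$, the result of $\mathrm{Grow}(N)$ may be wrong, so a learner that does not know $n$ must verify it. Lemma 4 calls for the test $q\to p$, but the query language $L(q)$ is hard to decide. We replace it by a query about words whose factorization according to $q$ is largely prescribed.

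Let $\omega_q$ be the pattern obtained from $w_q$ by writing $x_1$ for $a$ and $x_2$ for $b$. Let $\bar q$ be a copy of $q$ in fresh variables $\bar x$. For an extension $v$ of $\omega_q$, form $v^\sharp$ as follows: for every $x\in\mathrm{var}(q)$ and every midpoint of $x$, insert $\bar x$ directly after the old symbol of $v$ that precedes this midpoint. Then $v^\sharp$ is an extension of $\bar q$. Let $D_q$ be the set of all extensions $v$ of $\omega_q$ for which $v^\sharp$ is an essential extension of $\bar q$. Membership in $D_q$ is decidable in polynomial time.

**Lemma 6.** *(i) If $q$ is rigid, then $D_q$ contains no image of $q$.*

*(ii) If $\mathrm{sk}(q)=\mathrm{sk}(p)$, $w_q\in L$ and $q\not\to p$, then $D_q$ contains an image of $p$ of length $|w_q|+n$ with variables among $x_1,\dots,x_{n+2}$.*

*Proof.* (i) Let $v=\psi(q)$ extend $\omega_q$. In the values of $\psi$, delete the new variables and write $a,b$ for $x_1,x_2$. This gives a substitution mapping $q$ to $w_q$. Take the numbers $m_x$ from Lemma 3, with $r=q$. Map $\bar x$ to $\psi(x)$ with $\bar x$ inserted after its $m_x$-th old symbol. This morphism maps $\bar q$ to $v^\sharp$, so $v^\sharp$ is trivial.

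(ii) Rename the variables of $p$ to $x_3,x_4,\dots$, and let $\tau(p)=w_q$. Map each $y\in\mathrm{var}(p)$ to $\tau(y)\,y$, again writing $x_1,x_2$ for $a,b$. The resulting image $v$ of $p$ extends both $\omega_q$ and $p$. If $v^\sharp$ were a trivial extension of $\bar q$, then $q\to v^\sharp\to p$. Hence $v\in D_q$. □

**Theorem 3.** *With at least three spare letters, $\mathcal E(\Gamma)$ is learnable in polynomial time with $O(n\log n)$ extra queries. For every $\Gamma$, any learner needs $\Omega(n\log n)$ queries on some target of size at most $n$, even if $n$ is given.*

*Proof.* The learner finds the skeleton and sets $N=\max\{1,|\mathrm{sk}(p)|\}$. It then executes the following stage, doubling $N$ after each failure.

1. Compute $q=\mathrm{Grow}(N)$.
2. Test whether $w_{q,x}\in L$ for all $x\in\mathrm{var}(q)$. If not, the stage fails.
3. Probe $D_q$. If the probe hits, the stage fails. Otherwise output $q$.

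If step 2 is passed, then $w_q\in L$. Indeed, either $w_q$ is the skeleton, or we can delete $c$ from a substitution producing some $w_{q,x}$. If step 3 is passed as well, then $q\to p$ by Lemma 6(ii), and $L(q)=L$ by Lemma 4.

If $N\ge n$, then $L(q)=L$ and $q$ is rigid, by Theorem 2 and Lemma 1. Step 2 is passed, and so is step 3, by Lemmas 2 and 6(i). Summing over the stages gives the upper bounds.

For the lower bound, let $\pi$ be a permutation of $\{1,\dots,m\}$ and put
$$p_\pi=x_1\cdots x_m\ x_m\cdots x_1\ x_{\pi(1)}\cdots x_{\pi(m)}.$$
Suppose $\varphi(p_\pi)=p_{\pi'}$. All variables occur three times in both patterns, so each occurs exactly once in all values of $\varphi$ together. Two variables in the same value would have their first and their second occurrences in the same order, which does not happen in $p_{\pi'}$. Thus $\varphi$ is a renaming, and $\pi=\pi'$. By Lemma 2 there are at least $m!$ languages of size at most $3m$. Distinguishing them takes at least $\log_2m!$ binary answers. □

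The third spare letter was needed only for verification. A bound on the number of variables can take its place.

**Theorem 4.** *Let at least two letters be spare, and fix $k$. The languages of $\Gamma$-patterns with at most $k$ variables are learnable in polynomial time with $O(n\log n)$ extra queries.*

*Proof.* Put $\ell_0=0$. For $i=1,\dots,k+1$ let $N_i=|q|+k\ell_{i-1}+1$ and $\ell_i=|\kappa_{N_i}(q)|$. These numbers are non-decreasing in $i$ and polynomial in $|q|$. In step 2 of the previous learner, test the words $w_q,\kappa_{N_1}(q),\dots,\kappa_{N_{k+1}}(q)$ instead. As before, a stage with $N\ge n$ succeeds, and success implies $L\subseteq L(q)$.

For the reverse inclusion, let $L=L(r)$, where $r$ has at most $k$ variables. Let $r_i$ be the restriction of $r$ to the variables with at most $\ell_i$ occurrences. Then $r_i=r_{i-1}$ for some $i$ with $1\le i\le k+1$. A substitution producing a word of length $\ell_i$ from $r$ erases all variables outside $r_i$. Hence $\kappa_{N_i}(q)\in L(r_{i-1})$. Since $|r_{i-1}|\le N_i$, Lemma 2 gives $r\to r_{i-1}\to q$. □

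## 4 Limitations of query learners

Both negative results rest on one construction. A letter of $\Gamma$ supplied by a substitution can be mistaken for a constant of the pattern. Reidenbach [18] exploited this kind of ambiguity over three and four letters. We use it to build a pattern that conceals the value of one variable whenever that value contains too many letters of $\Gamma$.

Let $b$ be spare, let $\Gamma=\{d_1,\dots,d_g\}$ with $g\geq1$, and write $\#$ for $d_1$. Let $e\in\Sigma\setminus\{b,\#\}$. Fix thresholds $t_1,\dots,t_g\ge1$ with $t_1=1$. A word is *heavy* if for some $i$ it contains $d_i$ at least $t_i$ times, and *light* otherwise.

For a pattern $P$ with a distinguished variable $z_0$, let $P[K]$ be the result of replacing $z_0$ by the pattern $K$, whose variables are kept disjoint from those of $P$. Thus $L(P[K])$ consists of the words $\sigma(P)$ with $\sigma(z_0)\in L(K)$.

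**Lemma 7.** *There is a $\Gamma$-pattern $P$ of length $O(t_1+\dots+t_g)$ with the following properties.*

*(i) If $\sigma(z_0)$ is heavy, then $\sigma(P)\in L(P[K])$ for every constant-free $K$.*

*(ii) For every light word $w$ that ends in a letter other than $b$, there is a word $\hat w$ such that, for every constant-free $K$, we have $\hat w\in L(P[K])$ iff $w\in L(K)$.*

*Proof.* We use variables $z_0,\dots,z_g$, $o_i$ and $y_{i,j}$, where $1\le i\le g$ and $1\le j\le t_i$. Each $*$ stands for a further variable that occurs nowhere else. Let $P$ be the concatenation of all the following blocks, separated by $\#$:
$$\begin{aligned}
A_i&=*\;d_i\,y_{i,1}\,d_i\,y_{i,2}\cdots y_{i,t_i-1}\,d_i\;o_i\,z_0\,y_{i,t_i},\\
B_{i,j}&=*\;z_0\,y_{i,j}\;*,\\
C_i&=*\;z_i\,z_{i-1}\,o_i\;*,\\
Z&=z_g .
\end{aligned}$$
The block $A_i$ contains $t_i$ copies of $d_i$.

(i) Let $w=\sigma(z_0)=w_0d_iw_1\cdots d_iw_{t_i}$. We construct $\sigma'$ with $\sigma'(z_0)=\varepsilon$ and $\sigma'(P)=\sigma(P)$. This suffices because $\varepsilon\in L(K)$. Change $\sigma$ as follows:

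- erase $z_0,\dots,z_{i-1}$ and $o_i$;
- put $\sigma'(y_{i,j})=w_j$ for $j<t_i$, and $\sigma'(y_{i,t_i})=w_{t_i}\sigma(y_{i,t_i})$;
- put $\sigma'(y_{h,t_h})=w\,\sigma(y_{h,t_h})$ for $h\ne i$.

Disregard the stars for a moment. The new value of $A_i$ is a suffix of the old one, and the values of $Z$ and of $A_h$, $h\ne i$, are unchanged. The new value of each $B_{h,j}$ is a factor of the old one. The value of $C_h$ becomes $\sigma(o_h)$ for $h<i$, becomes $\sigma(z_i)$ for $h=i$, and is unchanged for $h>i$. In every block, the stars can therefore take up what is missing.

(ii) Let $H=|w|+g+1$. Put $\sigma(z_0)=w$, and put $\sigma(z_i)=eb^{|w|+i}e$ and $\sigma(o_i)=b^H$ for $i\geq1$. Erase all other variables, and let $\hat w=\sigma(P)$. It suffices to show that $\tau(P)=\hat w$ implies $\tau(z_0)=w$.

No value of $\sigma$ contains $\#$, so $\hat w$ has as many letters $\#$ as $P$. Hence $\tau$ and $\sigma$ agree on every block. The blocks $B_{i,j}$ give $|\tau(y_{i,j})|\le|w|<H$.

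Consider $\tau(A_i)=d_i^{t_i}b^Hw$. As $w$ is light, the $t_i$ constants of $A_i$ cannot all lie in $w$. No two consecutive ones can lie on opposite sides of $b^H$. So they form the prefix $d_i^{t_i}$, and $\tau(o_iz_0y_{i,t_i})=b^Hw$. Since $|\tau(z_0y_{i,t_i})|\le|w|$ by $B_{i,t_i}$, the word $\tau(o_i)$ begins with $b^H$.

In $\sigma(C_i)=\sigma(z_iz_{i-1})b^H$, the factor $b^H$ occurs only at the end. Thus $\tau(z_iz_{i-1})$ is a suffix of $\sigma(z_iz_{i-1})$. In the latter word, $\sigma(z_i)$ occurs only as a prefix. So $\tau(z_i)=\sigma(z_i)$ implies $\tau(z_{i-1})=\sigma(z_{i-1})$. The block $Z$ starts this induction at $i=g$, and it ends with $\tau(z_0)=w$. □

A *telltale* for $L$ in a class is a finite set $T\subseteq L$ such that no $L'$ in the class satisfies $T\subseteq L'\subsetneq L$ (Angluin [1]). We need the following theorem of Reidenbach [17]: over a two-letter alphabet, the language of $K_0=x_1^2x_2^2x_3^2$ has no telltale in the class of erasing languages of constant-free patterns.

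**Theorem 5.** *With at most two spare letters, some language in $\mathcal E(\Gamma)$ has no telltale. Consequently, $\mathcal E(\Gamma)$ is not learnable with extra queries.*

*Proof.* By shrinking $\Gamma$, we may assume that exactly $a$ and $b$ are spare. Apply Lemma 7 with $e=a$ and all thresholds equal to 1. The light words are then the words over $\{a,b\}$.

Let $L=L(P[K_0])$, and let $T\subseteq L$ be finite. Write each word of $T$ as $\sigma(P)$ with $\sigma(z_0)\in L(K_0)$, and let $T_0$ be the set of those values $\sigma(z_0)$ that are light. By Reidenbach's theorem there is a constant-free $K$ with
$$T_0\subseteq L(K)\cap\{a,b\}^*\subsetneq L(K_0)\cap\{a,b\}^*.$$
Put $L'=L(P[K])$. These inclusions handle the light values of $z_0$, and Lemma 7(i) handles the heavy ones. Hence $T\subseteq L'\subseteq L$.

Choose $w\in\{a,b\}^*$ in $L(K_0)\setminus L(K)$. It is non-empty, and by exchanging the two letters we may assume that it ends in $a$. Then $\hat w\in L\setminus L'$. So $T$ is not a telltale.

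Suppose a learner halts on $L$. For each of its queries $Q$ answered 'no', put a word of $L\setminus Q$ into $T$. The corresponding $L'$ yields the same answers as $L$, so the learner fails on one of them. □

By Theorems 1 and 2, a bound on the size removes this obstacle when two letters are spare. When only one is spare, learning remains hard. The proof uses variables that select one of several tests, a device known from undecidability proofs for the inclusion problem [6, 10], together with an adversary argument of Angluin [3].

**Theorem 6.** *Let at most one letter be spare. For every $m\geq1$, the class $\mathcal E(\Gamma)$ contains $2^m$ distinct languages of size $O(m^3)$ such that every word in their union belongs to all but at most one of them. Consequently, learning the languages of size at most $N$ requires $2^{\Omega(N^{1/3})}$ extra queries, even if $N$ is given.*

*Proof.* We may assume $\Gamma=\Sigma\setminus\{b\}$, so that $e,\#\in\Gamma$. Let $M=4m+2$. Apply Lemma 7 with threshold $M+1$ for $e$ and threshold 1 for all other constants. The light words are the words over $\{b,e\}$ with at most $M$ letters $e$.

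Let $X=x_1\cdots x_m$, and write $X=X_{<j}\,x_j\,X_{>j}$. For each $j$ take five further variables, let $Y_1,\dots,Y_5$ be their $M$-th powers, and put
$$U_j=Y_1Y_2\,X_{<j}\,Y_3\,x_j\,X_{>j}\,Y_4Y_5,\qquad V_j=Y_1Y_3\,X_{<j}\,x_j\,Y_4\,X_{>j}\,Y_2Y_5 .$$
For $\beta\in\{0,1\}^m$ let $K_\beta=XXR_1\cdots R_m$, where $R_j=U_jXV_jX$ if $\beta_j=0$, and $R_j=V_jXU_jX$ if $\beta_j=1$. The language $L_\beta=L(P[K_\beta])$ has size $O(m^3)$.

We determine the light words $\sigma(K_\beta)$. Each $x_i$ occurs $M$ times in $K_\beta$, and every other variable occurs $2M$ times. So all values of $\sigma$ are powers of $b$, except that one $\sigma(x_i)$ may contain a single $e$. If none does, then $\sigma(K_\beta)$ does not depend on $\beta$.

Otherwise put $\xi=\sigma(X)$. Fix $j$, let $n_1,\dots,n_5$ be the lengths of the values of its five variables, and let $T$ be their sum. Then
$$\sigma(U_j)=b^{M\lambda}\xi\, b^{M(T-\lambda)},\qquad\sigma(V_j)=b^{M\mu}\xi\, b^{M(T-\mu)},$$
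where $\lambda$ and $\mu$ are as follows.

| | $\lambda$ | $\mu$ |
|---|---|---|
| $i<j$ | $n_1+n_2$ | $n_1+n_3$ |
| $i=j$ | $n_1+n_2+n_3$ | $n_1+n_3$ |
| $i>j$ | $n_1+n_2+n_3$ | $n_1+n_3+n_4$ |

In all three cases, every pair with $T\ge\lambda\ge\mu\ge0$ is attained by using only $n_1,n_2,n_5$. Every pair with $0\le\lambda<\mu\le T$ is attained by using $n_1,n_3,n_5$ if $i<j$, and by using $n_1,n_4,n_5$ if $i>j$. If $i=j$, no pair with $\lambda<\mu$ is attained.

The light words of $L(K_\beta)$ that contain $e$ are therefore exactly the words
$$\xi\xi\prod_{j=1}^m\Big(b^{M\lambda_j}\,\xi\, b^{M(T_j-\lambda_j)}\ \xi\ b^{M\mu_j}\,\xi\, b^{M(T_j-\mu_j)}\ \xi\Big)\tag{1}$$
with $\xi\in b^*eb^*$ and $0\le\lambda_j,\mu_j\le T_j$, such that
$$\text{for some } i:\quad(\beta_i=0\text{ and }\lambda_i\ge\mu_i)\ \text{ or }\ (\beta_i=1\text{ and }\lambda_i\le\mu_i).\tag{2}$$
For given parameters, (2) fails for at most one $\beta$. Together with Lemma 7(i), this shows that every word in $\bigcup_\beta L_\beta$ is missing from at most one $L_\beta$.

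Next let $w_\beta$ be the word (1) with $\xi=e$, $T_j=1$, $\lambda_j=\beta_j$ and $\mu_j=1-\beta_j$. It begins with $ee$, so $\xi=e$ in any representation (1), and the runs of $b$ then determine the other parameters. By (2), $w_\beta\in L(K_\gamma)$ iff $\gamma\ne\beta$. By Lemma 7(ii), $\hat w_\beta\in L_\gamma$ iff $\gamma\ne\beta$. Hence the languages are distinct.

Finally, if a query language contains $\bigcup_\beta L_\beta$, the answer 'yes' is correct for every $L_\beta$. Otherwise the answer 'no' is correct for all but at most one of them. So at least $2^m-1$ queries are needed. □

## 5 Consequences for Gold-style learning

A *text* for $L$ is an enumeration of its words, with repetitions allowed. A class is *learnable in the limit* if some learner's hypotheses stabilize on a correct one on every text for every language in the class (Gold [7]). This requires every language in the class to have a telltale [1].

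Efficiency is measured by characteristic samples (de la Higuera [9]), here consisting of positive examples only; see also Mousawi and Zilles [14]. For a finite set $S$ of words let $\|S\|=\sum_{w\in S}(|w|+1)$. A finite set $C\subseteq L$ is a *characteristic sample* of $L$ for a learner if the learner returns one and the same pattern for $L$ on all finite $S$ with $C\subseteq S\subseteq L$.

A class is *learnable from polynomial time and data* if some learner runs in time polynomial in $\|S\|$ and has characteristic samples $C$ with $\|C\|$ polynomial in the size of the target. Such a learner identifies the class in the limit. As with the algorithm of Lange and Wiehagen [11], its hypotheses before convergence need not be consistent with the data.

**Theorem 7.** *The following statements are equivalent.*

*(i) At least three letters are spare.*

*(ii) $\mathcal E(\Gamma)$ is learnable in the limit from text.*

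*(iii) $\mathcal E(\Gamma)$ is learnable from polynomial time and data, with characteristic samples of $O(n)$ words.*

*(iv) $\mathcal E(\Gamma)$ is learnable with extra queries.*

*(v) $\mathcal E(\Gamma)$ is learnable in polynomial time with $O(n\log n)$ extra queries.*

*(vi) $\mathcal E(\Gamma)$ is learnable in polynomial time with membership and restricted superset queries.*

*Proof.* By Theorem 5, each of (ii)–(vi) implies (i). By Theorems 1 and 3, (i) implies (iv)–(vi). Since (iii) implies (ii), it remains to derive (iii) from (i).

We simulate a query learner on the sample, in the manner of [12] and of Goldman and Mathias [8]. Given a non-empty $S$, run the learner of Theorem 3, and answer a query $Q$ with 'yes' iff $S\subseteq Q$. Stop without a hypothesis if the word found as the skeleton is not in $\Gamma^*$, or as soon as $N>2\|S\|$. All query languages are decidable in polynomial time, so the simulation takes time polynomial in $\|S\|$.

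Now consider the run of the query learner on the target $L=L(p)$. For each query $Q$ answered 'no', put a word of $L\setminus Q$ into $C$, chosen as follows.

- For the initial queries, take the skeleton.
- For all hits in one round of Grow, take the code of the extension chosen in that round.
- For a successful membership test, take the word tested.
- For a hit of $D_q$, take the code of the image provided by Lemma 6(ii).

In the last case the lemma does apply. Step 2 has been passed, so $w_q\in L$. If $q\to p$ held, Lemma 4 would give $L(q)=L$, hence $n\le|q|\le N$, and the stage would not have failed.

A stage with parameter $N$ contributes at most $2N+1$ words, all of length polynomial in $n$. So $C$ has $O(n)$ words, and $\|C\|$ is polynomial in $n$. Moreover, $C$ contains a word at least as long as the final $q$, namely some $w_{q,x}$ or the skeleton. Hence $\|C\|>n$.

Let $C\subseteq S\subseteq L$. If $L\subseteq Q$, then $S\subseteq Q$. If a query $Q$ of the true run is answered 'no', then $C\not\subseteq Q$. By induction, the simulation reproduces the true run. It is not cut off, because that run has $N\le\max\{1,2n\}\le2\|S\|$ throughout. □

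This learner never overgeneralizes. If it returns $q$ on $S\subseteq L$, then $S$ contains $\mathrm{sk}(q)$ and all words $w_{q,x}$. By Lemmas 2 and 4, $L\subseteq L(q)$ then forces $L=L(q)$.

The distinction between one and two spare letters carries over to positive data as well.

**Theorem 8.** *Suppose the learner is given a bound $N$ on the size of the target.*

*(i) With two spare letters, there is a learner that runs in time polynomial in $N$ and $\|S\|$ and has characteristic samples of total length polynomial in $N$.*

*(ii) With at most one spare letter, every learner needs characteristic samples of $2^{\Omega(N^{1/3})}$ words for some target.*

*Proof.* For (i), apply the above simulation to the search for the skeleton followed by $\mathrm{Grow}(N)$, and use Theorem 2.

For (ii), suppose the languages $L_\beta$ of Theorem 6 have characteristic samples $C_\beta$ of at most $t$ words each. Each $C_\beta$ is contained in all but at most $t$ of these languages. For $\beta\ne\gamma$ we must have $C_\beta\not\subseteq L_\gamma$ or $C_\gamma\not\subseteq L_\beta$, since otherwise the learner would have to identify both languages from $C_\beta\cup C_\gamma$. Thus $t\,2^m\ge\binom{2^m}{2}$, that is, $t\ge(2^m-1)/2$. □
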